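# When Loss Re-weighting Is Bayes-Optimal If You Stop Early: Test-Time Dynamics of Two-Layer Networks on Many-Class Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss reweighting speeds up the fitting of minority classes, but this does not say how well the resulting network classifies new data, or which weights are best. We settle both questions in a solvable model. A bias-free two-layer network with a smooth odd activation is trained by cross-entropy gradient flow from Gaussian initialization. The data are a Gaussian mixture with $k\to\infty$ classes, slowly growing class sizes and a bounded imbalance ratio. The dimension and the width are polynomially large in $k$. We determine the test accuracy of every class, for arbitrary weights of bounded ratio, up to a superpolynomial training time. With weights $n_c^{-1/2}$ for a class of size $n_c$, the early-stopped network asymptotically attains the best balanced accuracy of any learning algorithm. For exponentially long-tailed class sizes, with the smallest classes too small to be learned, we find exactly which weights $n_c^{-\gamma}$ are optimal at some stopping time. Under mean-field scaling only $\gamma=1/2$ is. In that setting, optimally stopped vanilla training, optimally stopped inverse-frequency weighting, and every weighting in the terminal phase attain exactly half of the optimal accuracy.

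## I. Introduction

The standard remedy for unequal class sizes $n_1,\dots,n_k$ is to minimize a weighted cross-entropy (CE) loss,

$$\mathcal L_{\rm RW}(f)=\sum_{i\in[n]}\omega_{y_i}\,\mathrm{CE}(f(x_i),y_i),\qquad \omega_c\propto n_c^{-\gamma}.\tag{1}$$

Classical theory prescribes $\gamma=1$ for balanced accuracy. Experience with overparameterized networks departs from this in two ways. The benefit of the weights fades under long training [2–5]. Also, tuned exponents tend to lie below one, with $\gamma=1/2$ a reliable choice [1].

Zhao and Thrampoulidis [1] give a spectral account of the early benefit. In an unconstrained features model (UFM) with squared loss, STEP imbalance and spectral initialization, square-root weights flatten the label spectrum, so majority and minority features are fitted at similar times. They leave CE and test-time dynamics open. Since the UFM has no test inputs, it cannot address the questions that motivate reweighting:

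> *How close to the best possible test accuracy does early-stopped reweighting get?*
> *Which exponents get there, and what is lost by training longer?*

Our contribution is an exact asymptotic answer for a two-layer network on a high-dimensional Gaussian mixture with many classes, under assumptions (A1)–(A4) below. In this model, flattening the spectrum is statistically optimal.

Section II explains the mechanism on an example. Section III sets up the model. Section IV derives the test accuracy during training (Theorem 1), proves that square-root weights are optimal (Theorem 2), and finds all optimal exponents for long-tailed data (Theorem 3). Appendix A discusses earlier work, and Appendix B proves Theorem 1.

## II. Motivating Example

This section is heuristic. Correlate a test point of class $y$ with the normalized class sums $n_c^{-1/2}\sum_{i:y_i=c}x_i$. In high dimension the rescaled results behave like $s\sqrt{n_y}\,\mathbb 1[c=y]+g_c$, where $s$ is the signal strength and the $g_c$ are independent standard Gaussians. Suppose a classifier multiplies score $c$ by an *amplitude* $A_c$ and predicts the largest product.

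With many classes, the largest wrong product is about $\sqrt{2\log k}\,\max_cA_c$. Class $y$ is therefore recognized when

$$\frac{A_y}{\max_cA_c}\sqrt{\frac{n_y}{n_\star}}>1,\qquad n_\star:=\frac{2\log k}{s^2}.\tag{2}$$

This suggests two behaviors.

1. **Early in training, the weights set the amplitudes.** The first gradient step gives $A_c\propto\omega_c\sqrt{n_c}$. For $\gamma=1/2$ these are equal, and every class with $n_y>n_\star$ is recognized.
2. **Late in training, interpolation sets the amplitudes.** Equal training margins require $A_c\propto\sqrt{n_c}$. The threshold then rises to the geometric mean $\sqrt{n_\star\max_cn_c}$.

To make this rigorous, and to rule out all intermediate stopping times, we must follow the nonconvex CE dynamics between the two stages.

## III. Test-Time Model

### A. Model Description

**Data.** Draw independent means $\mu_c\sim\mathcal N(0,I_d/d)$. An example of class $y$ is

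$$x=\sqrt\kappa\,\mu_y+\sqrt{1-\kappa}\,\xi,\qquad \xi\sim\mathcal N(0,I_d/d),\qquad\kappa=s/\sqrt d .$$

This is the signal scaling of [6]. The training set has $n_c$ examples of class $c$ and $n$ in total. We write $i\in c$ for $y_i=c$, put $\rho_c=s\sqrt{n_c}$, and define $n_\star$ by (2).

**Architecture.** The logits are

$$f(x)=\frac\alpha m\sum_{j=1}^m a_j\,\phi(\theta_j^\top x),\qquad a_j\in\mathbb R^k,\quad\theta_j\in\mathbb R^d .$$

The output scale $\alpha=1$ is mean-field scaling [17], and large $\alpha$ gives lazy training [18].

**Training.** All parameters start as independent standard Gaussians. Both layers follow the gradient flow $\dot\Theta=-(m/\alpha)\nabla\mathcal L_{\rm RW}$. The weights $\omega_c$ need not be a power of $n_c$.

**Accuracy.** Let $\mathrm{Acc}_y(t)$ be the probability that the network at time $t$ correctly classifies a fresh example of class $y$, given the means, the training set and the initialization. The balanced accuracy is $\mathrm{Acc}(t)=\frac1k\sum_y\mathrm{Acc}_y(t)$.

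**Assumptions.** Fix $\phi$ and constants $R,K$, and let $k\to\infty$. Here $g\sim\mathcal N(0,1)$.

- **(A1)** $\phi$ is odd and $C^2$, with bounded $\phi'$ and $\phi''$, and $\beta:=\mathbb E\phi'(g)\ne0$. We normalize so that $\mathbb E\phi'(g)^2=1$. Examples are the identity and a multiple of $\tanh$.
- **(A2)** $N\le n_c\le RN$ for an integer $N$ with $\log^8k\le N\le k^{o(1)}$.
- **(A3)** $d\ge k^{20}$, $d^2\le m\le k^K$ and $1\le\alpha\le N$.
- **(A4)** $\sigma_c:=\omega_c\sqrt{n_c}\in[1/K,K]$ and $n_\star\ge N/K$.

The exponents in (A2) and (A3) are not optimized. A common factor in the weights only changes the unit of time, so we normalize power weights by $\sigma_c=(n_c/N)^{1/2-\gamma}$. Stopping times range over

$$\mathcal T=[1/k,\ t_{\max}],\qquad t_{\max}=k^{\log N}.$$

### B. Spectral Interpretation: One Clock per Class

Let $Y$ be the one-hot label matrix and $\Omega=\operatorname{diag}(\omega_{y_i})$. The $\sigma_c$ are the singular values of $Y\Omega$, so $\gamma=1/2$ makes this spectrum flat for any class sizes. We will show that $\sigma_c$ is the speed of a clock belonging to class $c$, which nearly stops once the class is fitted.

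Put $v=\mathbb E\phi(g)^2$. The Gaussian Poincaré inequality gives $v\in(0,1]$. Training logits and test amplitudes will grow with the clock as

$$T(\tau)=(1+v)\sinh\tau\cosh\tau,\qquad B(\tau)=T(\tau)+(1-v)\sinh\tau ,$$

respectively. Define

$$\lambda=\frac{\alpha}{\sqrt N\log k},\qquad\Lambda(t)=\log k+\log\big(1+(1+\lambda)t\big),$$

$$\hat\tau_c(t)=\min\Big\{\sigma_ct,\ T^{-1}\Big(\frac{\sqrt{n_c}\,\Lambda(t)}{\alpha}\Big)\Big\},\qquad A_c(t)=B(\hat\tau_c(t)).\tag{3}$$

Here $\Lambda(t)$ is the approximate training logit of a fitted class. The parameter $\lambda$ measures laziness, and mean-field scaling has $\lambda\to0$. On $\mathcal T$ we have $\Lambda\le2\log k\log N$, so the second entry of the minimum is at most $\log N$.

Since $B/T$ is nonincreasing, $B/\sinh$ is increasing and $T'/T=\coth+\tanh$,

$$\frac12\le\frac{d\log B}{d\log T}\le1,\qquad \mathcal E(\tau):=\frac{\tau B'(\tau)}{B(\tau)}\le\frac{\tau T'(\tau)}{T(\tau)}\le1+2\tau .\tag{4}$$

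The derivative $d\log B/d\log T$ tends to $1$ as $\tau\to\infty$. Because $B$ is an odd power series with positive coefficients, $\mathcal E$ increases strictly from $\mathcal E(0)=1$ to $\mathcal E(\infty)=\infty$.

## IV. Analysis

We (A) compute the test accuracy during training, (B) compare it with the limit for all algorithms, and (C) optimize over exponents and stopping times.

### A. Dynamics of the Test Accuracy

**Theorem 1.** *Assume (A1)–(A4). For independent standard Gaussians $g_1,\dots,g_k$, let*

$$P_y(t)=\mathbb P\Big(A_y(t)(\rho_y+g_y)>\max_{c\ne y}A_c(t)g_c\Big).$$

*Then $\sup_{t\in\mathcal T}\max_y|\mathrm{Acc}_y(t)-P_y(t)|\to0$ in probability.*

The proof is in Appendix B. With many classes, each wrong label receives only an $O(1/k)$ share of the softmax residual. The network therefore splits into independent one-class systems, and the weights act only by changing their clocks. Errors are amplified according to the time integral of the residual. That integral is $O(\log N)$ even at time $t_{\max}$.

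### B. Optimality of Early-Stopped Square-Root Weights

Let $\Phi$ be the standard normal distribution function, and set

$$\mathrm{Acc}^\star=\frac1k\sum_{c}\Phi\big(\rho_c-\sqrt{2\log k}\big).$$

**Theorem 2.** *Assume (A1)–(A4).*

1. *Every algorithm that maps the training set to a classifier has expected balanced accuracy at most $\mathrm{Acc}^\star+o(1)$, even if it knows $s$ and the prior on the means.*
2. *For $\gamma=1/2$ and $t_{\rm fit}=T^{-1}(1/\lambda)$,*
$$\sup_{1/k\le t\le t_{\rm fit}}|\mathrm{Acc}(t)-\mathrm{Acc}^\star|\to0\quad\text{in probability.}$$

Neither the weights nor the stopping window depend on the signal strength. When $\lambda\to0$, the window includes a phase in which the second layer grows by a diverging factor.

*Proof.* For part 2, (3) gives $A_c(t)=B(t)$ for all $c$ when $t\le t_{\rm fit}$. Also $\max_{c\ne y}g_c-\sqrt{2\log k}\to0$ in probability. Now apply Theorem 1.

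For part 1, condition on the training set and on the algorithm's randomness. A test point of class $c$ then has law $\mathcal N(\hat\mu_c,\varpi_cI/d)$, where

$$\hat\mu_c=\frac{\kappa\sum_{i\in c}x_i}{1+(n_c-1)\kappa},\qquad 1-\varpi_c=\frac{n_c\kappa^2}{1+(n_c-1)\kappa}\le\frac{\rho_c^2}d .$$

Its Kullback–Leibler divergence from $\mathcal N(\hat\mu_c,I/d)$ is $O(\rho_c^4/d)=o(1)$, so we may use the latter law. By the Gram matrix bound (13), with probability $1-o(1)$ we have $\sqrt d\,|\hat\mu_c|\le\rho_c+o(1)$ for all $c$.

The $k$ decision regions have total mass one under $\mathcal N(0,I/d)$. Hence all but $k/\log k$ of them have mass at most $(\log k)/k$. By the Neyman–Pearson lemma, each such class has accuracy at most $\Phi(\rho_c-q_k)+o(1)$, where

$$q_k=\Phi^{-1}\Big(1-\frac{\log k}{k}\Big)=\sqrt{2\log k}-o(1).$$

Averaging over classes proves the claim. ∎

### C. Implications for the Exponent and the Stopping Time

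Consider the usual long-tailed profile [19], with the threshold $n_\star$ inside the range of class sizes:

$$n_c=\lfloor NR^{c/k}\rfloor,\qquad n_\star=\nu N\ \text{ for a fixed }\nu\in(1,R),\qquad\lambda\to\lambda_0\in[0,\infty].\tag{5}$$

Then $\mathrm{Acc}^\star\to\mathsf a^\star:=\log(R/\nu)/\log R$. Define

$$\tau_\star=T^{-1}(\sqrt\nu/\lambda_0),\qquad\gamma^\star=\frac12+\frac1{2\,\mathcal E(\tau_\star)} .$$

**Theorem 3.** *Assume (A1)–(A4) and (5). The following hold in probability, uniformly over the stated times.*

1. ***Terminal phase.*** *For all weights and all $t\in[2K\log N,t_{\max}]$,*
$$\tfrac12\mathsf a^\star-o(1)\le\mathrm{Acc}(t)\le\tfrac23\mathsf a^\star+o(1).$$
2. ***Vanilla training.*** *For $\gamma=0$, $\sup_{\mathcal T}\mathrm{Acc}\le\frac23\mathsf a^\star+o(1)$.*
3. ***Optimal exponents.*** *Fix $\gamma\in\mathbb R$. If $\frac12\le\gamma\le\gamma^\star$, then $\sup_{\mathcal T}\mathrm{Acc}\to\mathsf a^\star$. Otherwise $\sup_{\mathcal T}\mathrm{Acc}$ stays below $\mathsf a^\star$ by a positive constant.*
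4. ***Mean-field regime.*** *If $\lambda_0=0$, then $\gamma^\star=1/2$. The accuracy in part 1 tends to $\mathsf a^\star/2$, and so does $\sup_{\mathcal T}\mathrm{Acc}$ for both $\gamma=0$ and $\gamma=1$.*

So reweighting and early stopping are both necessary here. Moreover, $\gamma^\star<1$ whenever $\lambda_0<\infty$. The classical exponent is optimal only in the fully lazy limit, and the optimal interval shrinks to $\{1/2\}$ as training becomes less lazy.

*Proof.* By Theorem 1 it suffices to study the deterministic quantities $P_y(t)$. Give a class of size $Ne^u$ the coordinate $u$, and put $u_\star=\log\nu$. The coordinates are $u_c=(c/k)\log R+O(1/N)$.

For power weights, the log-amplitude is $\psi=\min(\psi_1,\psi_2)$, where

$$\psi_1(u)=\log B\big(te^{(1/2-\gamma)u}\big),\qquad\psi_2(u)=\log B\Big(T^{-1}\Big(\frac{e^{u/2}\Lambda(t)}{\lambda\log k}\Big)\Big).$$

At the times in part 1, $\psi=\psi_2$ for all weights. By (4),

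$$\psi_1'(u)=(\tfrac12-\gamma)\,\mathcal E\big(te^{(1/2-\gamma)u}\big),\qquad\tfrac14\le\psi_2'\le\tfrac12 .\tag{6}$$

If $\lambda_0=0$, then $\psi_2'\to1/2$ uniformly on $[0,\log R]$.

*A threshold rule.* By (4), $\psi$ is $O(\log N)$-Lipschitz on $[0,\log R]$. Write $\psi_{\max}$ for its maximum there. The $k^{1-o(1)}$ classes within $\log^{-2}N$ of a maximizer have log-amplitude $\psi_{\max}-o(1)$. Therefore

$$\max_{c\ne y}A_cg_c=(1+o_{\mathbb P}(1))\,e^{\psi_{\max}}\sqrt{2\log k}.$$

Also $\rho_y=e^{(u_y-u_\star)/2}\sqrt{2\log k}$. Set

$$\chi(u)=\psi(u)-\psi_{\max}+(u-u_\star)/2 .$$

For each fixed $\epsilon>0$, we get $P_y\to1$ uniformly where $\chi(u_y)\ge\epsilon$, and $P_y\to0$ uniformly where $\chi(u_y)\le-\epsilon$. In particular, the accuracy never exceeds $\mathsf a^\star+o(1)$.

*Increasing amplitudes.* If $\psi'\ge\varsigma>0$, then $\chi(u)\le(u-u_\star)/2-\varsigma(\log R-u)$. The accuracy is then at most $\mathsf a^\star/(1+2\varsigma)+o(1)$. If $0\le\psi'\le\varsigma$, both inequalities reverse. With (6), this proves parts 1 and 2, the failure of every $\gamma<1/2$, and part 4 apart from $\gamma=1$.

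The case $\gamma=1/2$ is Theorem 2. From now on let $\gamma'=\gamma-1/2>0$. On $\mathbb R$, the decreasing function $\psi_1$ crosses the increasing function $\psi_2$ at a single point $u_0=u_0(t)$.

*Success for $\gamma\le\gamma^\star$.* Here $\lambda_0>0$. Choose $t=\nu^{\gamma'}T^{-1}(\sqrt\nu/\lambda)$. Then $t\asymp1/(1+\lambda)$, so $t\in\mathcal T$ and $\Lambda(t)\sim\log k$. Hence $0\le\psi_2(u_\star)-\psi_1(u_\star)=o(1)$ and $\chi(u_\star)\to0$. For $u>u_\star$ we have $\psi=\psi_1$ and

$$\chi'(u)\to\tfrac12-\gamma'\mathcal E\big(\tau_\star e^{-\gamma'(u-u_\star)}\big).$$

This limit is positive unless $\lambda_0=\infty$ and $\gamma=1$, and positivity gives accuracy $\mathsf a^\star-o(1)$. In the exceptional case, replace $\nu$ by $\nu e^\epsilon$ in the choice of $t$. Then $\chi\to\epsilon/2$ on $[u_\star+\epsilon,\log R]$, and we let $\epsilon\downarrow0$.

*Failure for $\gamma>\gamma^\star$.* Fix a small $\epsilon\le1/2$ with $[u_\star-\epsilon,u_\star+\epsilon]\subset[0,\log R]$. If $|u_0-u_\star|\le\epsilon$, then on $[u_0,u_\star+\epsilon]$ the argument of $\mathcal E$ in (6) is at least $e^{-2\gamma'\epsilon}T^{-1}(e^{(u_\star-\epsilon)/2}/\lambda)$. Since $\gamma'\mathcal E(\tau_\star)>1/2$, we can choose $\epsilon$ so that $\psi_1'\le-1/2-\epsilon$ there for large $k$. Put $\epsilon_1=\epsilon^2/4$. Every $t$ falls into one of three cases.

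- If $|u_0-u_\star|\le\epsilon_1$, then $\chi(u)\le\epsilon_1/2-\epsilon(u-u_0)\le-\epsilon_1$ on $[u_\star+\epsilon/2,u_\star+\epsilon]$.
- If $u_0>u_\star+\epsilon_1$, then $\chi(u)\le(u-u_\star)/2-(u_\star+\epsilon_1-u)/4$ for $u\le u_\star+\epsilon_1$.
- If $u_0<u_\star-\epsilon_1$, then $\chi(u)\le(u-u_\star)/2-\gamma'\epsilon_1$ for $u\ge u_\star$.

In each case, $\chi$ is below a negative constant on an interval of fixed length to the right of $u_\star$. This completes part 3.

*The case $\gamma=1$, $\lambda_0=0$.* If $u_0\le0$, then $\psi'\le-1/2$ and $\chi\le-u_\star/2$, so the accuracy vanishes. Otherwise put $u_1=\min(u_0,\log R)$. The slope of $\psi$ tends uniformly to $1/2$ on $(0,u_1)$ and to $-\infty$ on $(u_1,\log R)$. The accuracy is therefore

$$\frac{(u_1-u_\star)_+}{2\log R}+o(1)\le\frac{\mathsf a^\star}2+o(1),$$

with equality in the terminal phase. ∎

For STEP imbalance, the setting of [1], the gap on the minority classes can be total.

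**Corollary 4.** *Assume (A1)–(A4) and $\lambda\to0$. Let half of the classes have size $N$ and half have size $RN$, and let $n_\star=\nu N$ for a fixed $\nu\in(1/R,1)$. For $\gamma=1/2$ and $1/k\le t\le t_{\rm fit}$, the balanced accuracy tends to $1$. The minority accuracy tends to $0$ for $\gamma=0$ at all $t\in\mathcal T$, and for all weights at all $t\in[2K\log N,t_{\max}]$.*

*Proof.* The first claim is Theorem 2. In the other cases, (6) and $\psi_2'\to1/2$ bound the minority-to-majority amplitude ratio by $R^{-1/2}+o(1)$. A minority class has $\rho_y=\sqrt{2\log k/\nu}$. Since $R\nu>1$, we get $P_y\to0$. ∎

## V. Future Work

The results have four main restrictions. The inputs are nearly orthogonal, which requires a very large dimension. The network is odd and bias-free, and in this signal scaling a learned bias can overwhelm the test logits [6]. The classifiers and class-summed features can grow by large factors, but a typical individual preactivation moves little. Finally, the limit $k\to\infty$ is approached slowly, at the pace of Gaussian maxima.

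It remains open how the optimal exponents change for ReLU networks, greater depth, moderate dimension or diverging imbalance.

## Appendix A. Background on Reweighting and Early Stopping

### A. Test Error at Convergence

Implicit bias arguments explain why the weights disappear from the limiting classifier [3–5]. Mor and Carmon [6] approximate the test error of that classifier for linear models with a fixed number of classes. They find that it is built from class sums, which corresponds to the late amplitudes $\sqrt{n_c}$ in Section II. Stromberg et al. [7] derive optimal weights for binary, underparameterized linear models. Both works tune for worst-class error with few classes and obtain prescriptions different from ours. Theorem 2 concerns balanced accuracy with many classes.

### B. Training Dynamics and Optimality

The closest work is [1], from which we take the idea that square-root weights equalize learning speeds. Garrod et al. [9] analyze CE dynamics in the balanced UFM from a Hadamard initialization. Tsiolis et al. [8] obtain class-by-class CE dynamics for a linear model with many classes, trained on the population loss or online. Vasudeva et al. [10] show that spectral descent improves the early balanced risk under the population squared loss. Buna et al. [11] prove that early stopping is minimax optimal for linear classification of binary Gaussian mixtures with fast spectral decay.

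On the statistical side, class averaging is asymptotically Bayes-optimal for balanced mixtures with Gaussian means [12]. Separation conditions for a growing number of classes appear in [13]. Equalizing classifier norms [14] and per-class gradient norms [15] are known remedies for imbalance, and both are related to equalizing our amplitudes.

Our proof uses hyperbolic mode dynamics as in [16] and a neuron-by-neuron mean-field coupling as in [17]. To our knowledge, the test-time formula (3), the optimality of the reweighted network and the interval $[1/2,\gamma^\star]$ are new.

## Appendix B. Analysis Details

Constants $C$ depend only on $\phi,R,K$ and on the order of any moment being bounded. Estimates are uniform over classes and times. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for $L^q$ norms. Note that $n=k^{1+o(1)}$, that $N^C$ and $\alpha$ are $k^{o(1)}$, and that $s\le1$ and $\rho_c\le C\sqrt{\log k}$ for large $k$. Put $\eta=\log\log k/\log k$.

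### A. The Reference System

We first treat infinite width and orthonormal inputs. Let $a_c^0$ and $h_i^0$ be independent standard Gaussians. For $i\in c$, let $H_i$ solve

$$H_i'(z)=n_c^{-1/2}\phi'(H_i(z)),\qquad H_i(0)=h_i^0 .$$

Define the random functions

$$U_c(z)=n_c^{-1/2}\sum_{i\in c}\phi(H_i(z)),\qquad V_c(z)=n_c^{-1/2}\sum_{i\in c}H_i(z).$$

Their derivatives are the class averages of $\phi'(H_i)^2$ and $\phi'(H_i)$. Hence

$$0\le U_c'\le C,\qquad|V_c'|\le C,\qquad|U_c''|+|V_c''|\le CN^{-1/2}.\tag{7}$$

Write $U(z)=(U_c(z_c))_c$. The reference system for $a,z\in\mathbb R^k$ is

$$\dot a=S\,U(z),\qquad\dot z=S^\top a,\qquad a(0)=a^0,\quad z(0)=0,\tag{8}$$

with the deterministic matrices

$$S_{cb}=\sigma_b(\mathbb 1[c=b]-p_{cb}),\qquad p_{\cdot b}=\operatorname{softmax}(L_{\cdot b}),\qquad L_{cb}=\alpha n_b^{-1/2}\,\mathbb E[a_cU_b(z_b)].$$

This is a locally Lipschitz equation in $L^2$ with linear growth, so it has a unique global solution.

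### B. A Single Class

Let $(\bar a_c(\tau),\bar z_c(\tau))$ solve $\bar a_c'=U_c(\bar z_c)$ and $\bar z_c'=\bar a_c$, starting from $(a_c^0,0)$. Write $\bar U_c=U_c(\bar z_c)$ and $\bar V_c=V_c(\bar z_c)$.

These processes are independent across classes. Since $\phi$ is odd, negating $a_c^0$ and $(h_i^0)_{i\in c}$ negates all four of them, so they have mean zero. By (7) and Gronwall's inequality, their $L^q$ norms are at most $Ce^{C\tau}$. Define

$$T_c(\tau)=\mathbb E[\bar a_c\bar U_c],\qquad B_c(\tau)=\beta^{-1}\mathbb E[\bar a_c\bar V_c].$$

**Lemma 5.** *For $0\le\tau\le\frac13\log N$,*

$$T_c=(1+O(N^{-1/6}))\,T,\qquad B_c=(1+O(N^{-1/6}))\,B,\qquad T_c'\asymp e^{2\tau}.$$

*Outside an event of probability $2e^{-N^{1/6}/C}$, we have $|\bar a_c|\le CN^{5/12}$ on this whole interval.*

*Proof.* Drop the index $c$ from the processes. By Hoeffding's inequality,

$$\Xi=1+|a^0|+|U(0)|+|V(0)|+\sqrt{n_c}\,|U'(0)-1|+\sqrt{n_c}\,|V'(0)-\beta|$$

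has bounded sub-Gaussian norm. By (7),

$$|U(z)-U(0)-z|+|V(z)-V(0)-\beta z|\le CN^{-1/2}|z|(\Xi+|z|).\tag{9}$$

Replacing $U(z)$ by $U(0)+z$ gives the linear solution

$$\tilde a=a^0\cosh\tau+U(0)\sinh\tau,\qquad\tilde z=a^0\sinh\tau+U(0)(\cosh\tau-1),$$

for which $|\tilde z|\le\Xi\sinh\tau$. Put $\tilde U=U(0)+\tilde z$ and $\tilde V=V(0)+\beta\tilde z$.

Suppose $\Xi\le N^{1/12}$. As long as $|\bar z|\le2\Xi\sinh\tau$, variation of constants and (9) give

$$|\bar a-\tilde a|+|\bar z-\tilde z|\le CN^{-1/2}\Xi^2\int_0^\tau e^{\tau-u}e^u\sinh u\,du\le CN^{-1/6}\Xi^2\sinh\tau .$$

The right side is $o(\Xi\sinh\tau)$, so the condition on $\bar z$ persists. This proves the bound on $\bar a$. By (9), the same error bound holds for $\bar U-\tilde U$ and $\bar V-\tilde V$.

The event $\Xi>N^{1/12}$ has probability at most $2e^{-N^{1/6}/C}$. On it, all these differences are at most $C\Xi\tau e^{C\tau}$, by Gronwall's inequality and because they vanish at $\tau=0$. Thus the differences are $O(N^{-1/6}\sinh\tau)$ in $L^2$, while $\tilde a,\tilde U,\tilde V$ are $O(e^\tau)$ in $L^2$.

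Using $\mathbb EU(0)^2=v$ and $\mathbb E[U(0)V(0)]=\mathbb E[g\phi(g)]=\beta$, we compute

$$\mathbb E[\tilde a\tilde U]=T,\qquad\mathbb E[\tilde a\tilde V]=\beta B .$$

Since $T\asymp B\asymp e^\tau\sinh\tau$, the first two claims follow. For the third, use $T_c'=\mathbb E[\bar U^2+\bar a^2U'(\bar z)]$, (7), and $\mathbb E\tilde U^2=\sinh^2\tau+v\cosh^2\tau$. ∎

### C. Decoupling the Classes

For the solution of (8), define the clocks and the accumulated residual by

$$\tau_c(t)=\int_0^tS_{cc},\qquad r(t)=\max_cS_{cc}(t),\qquad\Gamma(t)=\int_0^tr .$$

From now on, barred processes of class $c$ are evaluated at $\tau_c(t)$.

**Lemma 6.** *For large $k$, the following hold on $[0,t_{\max}]$.*

1. *$\Gamma\le C\log N$, and $|S_{cb}|\le Cr/k$ for $c\ne b$.*
2. *$B_c(\tau_c)=(1+O(\eta))A_c$.*
3. *$|\mathbb E[a_cV_c(z_c)]-\beta B_c(\tau_c)|\le k^{-1/2+o(1)}\Gamma$, and $|\mathbb E[a_cV_b(z_b)]|\le k^{-1+o(1)}\Gamma$ for $c\ne b$.*
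4. *$\mathbb P\big(\sup_t\max_c|a_c(t)|>\sqrt N\big)\le k^{-K-1}$.*

*Proof.* Let $C_0$ be a constant to be chosen. Work on the largest interval $[0,t_1]\subset[0,t_{\max}]$ on which

$$\max_{c\ne b}|L_{cb}|\le1,\qquad\max_c\tau_c\le\tfrac13\log N,\qquad\Gamma\le C_0\log N .$$

There $p_{cb}\le e^2(1-p_{bb})/(k-1)$ for $c\ne b$. So $|S_{cb}|\le Cr/k$, and all absolute row and column sums of $S$ are at most $Cr$.

*Step 1: comparison with independent classes.* We have

$$\frac{d}{dt}(a_c-\bar a_c)=\sum_bS_{cb}\big(U_b(z_b)-\bar U_b\big)+\sum_{b\ne c}S_{cb}\bar U_b,$$

$$\frac{d}{dt}(z_c-\bar z_c)=\sum_bS_{bc}(a_b-\bar a_b)+\sum_{b\ne c}S_{bc}\bar a_b .$$

The last sum in each line has independent centered terms with deterministic coefficients. For fixed $q\ge2$, the Marcinkiewicz–Zygmund inequality bounds its $L^q$ norm by $Crk^{-1/2}e^{C\Gamma}$. Therefore

$$D(t):=\max_c\Big\|\sup_{[0,t]}\big(|a_c-\bar a_c|+|z_c-\bar z_c|\big)\Big\|_q$$

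satisfies $D(t)\le C\int_0^tr\,(D+k^{-1/2}e^{C\Gamma})$. Gronwall's inequality gives

$$D\le k^{-1/2+o(1)}\Gamma .\tag{10}$$

Put $\ell_c=\alpha n_c^{-1/2}T_c$. Since $\mathbb E[\bar a_c\bar U_b]=0$ for $c\ne b$, it follows that

$$L_{cb}=\mathbb 1[c=b]\,\ell_c(\tau_c)+O(k^{-1/3}).$$

In particular, the first constraint holds strictly.

*Step 2: the clock equation.* Substituting into the softmax gives $\dot\tau_c\,(1+e^{\ell_c(\tau_c)}/k)=(1+O(k^{-1/3}))\sigma_c$. Integrating,

$$\tau_c+J=(1+O(k^{-1/3}))\,\sigma_ct,\qquad J:=\frac1k\int_0^{\tau_c}e^{\ell_c(u)}\,du .\tag{11}$$

Lemma 5 gives $\ell_c'\asymp\lambda\log k+\ell_c$. Write $\ell=\ell_c(\tau_c)$. Then

$$J\le\frac{\tau_c}{\sqrt k}+\frac{Ce^\ell}{k(1+\lambda)\log k},\qquad J\ge\frac{e^\ell}{Ck(1+\lambda)\ell}\quad\text{if }\ell\ge\log k .\tag{12}$$

For the upper bound, split the integral where $\ell_c=\frac12\log k$. For the lower bound, keep only the part where $\ell_c\ge\ell-1$. The constants in (12) do not depend on $C_0$.

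If $\ell\ge\log k$, the lower bound and (11) give $e^\ell/\ell\le Ce^{\Lambda}$. So in all cases $\ell\le\Lambda+2\log\Lambda$. Consequently

$$T(\tau_c)\le C\sqrt N\log k\log N\le N^{5/8+o(1)},$$

and $\tau_c\le(\frac5{16}+o(1))\log N$. The second constraint holds strictly.

For $t\ge2K\log N$, the upper bound and (11) give $e^\ell/k\ge t\log k/C$, so $r(t)\le C/(t\log k)$. Since always $r\le K$,

$$\Gamma\le2K^2\log N+C\frac{\log t_{\max}}{\log k}\le C_1\log N,$$

with $C_1$ independent of $C_0$. Take $C_0=2C_1$. All three constraints then hold strictly, so $t_1=t_{\max}$ and part 1 follows.

*Step 3: solving for the clocks.* By (11), (4), Lemma 5 and $\ell\le\Lambda+2\log\Lambda$,

$$T(\tau_c)\le(1+O(\eta))\min\{T(\sigma_ct),\ \sqrt{n_c}\,\Lambda/\alpha\}=(1+O(\eta))\,T(\hat\tau_c).$$

If $\ell>\Lambda-3\log\log k$, the reverse inequality follows from Lemma 5. Otherwise $e^\ell\le k(1+(1+\lambda)t)/\log^3k$, and there are two cases.

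- If $(1+\lambda)t\le1$, then $J\le\tau_ce^\ell/k\le2\tau_c/\log^3k$.
- If $(1+\lambda)t>1$, then (12) gives $J\le\tau_c/\sqrt k+Ct/\log^4k$.

In both cases $\tau_c=(1+O(\log^{-3}k))\sigma_ct$, and (4) gives the reverse inequality. Hence $T(\tau_c)=(1+O(\eta))T(\hat\tau_c)$. Part 2 follows from (4) and Lemma 5.

*Step 4: the influence of one class on another.* The diagonal estimate in part 3 follows from (10). For the off-diagonal estimate, fix $c$. Let $(a^\circ,z^\circ)$ solve (8) with the same path $S(\cdot)$, but with the initial variables of class $c$ negated. Then

$$D^\circ:=\max_{b\ne c}\big(\|a_b-a_b^\circ\|_2+\|z_b-z_b^\circ\|_2\big)$$

satisfies $D^\circ(t)\le C\int_0^tr\,(D^\circ+k^{-1+o(1)})$, because class $c$ enters the other equations with coefficients $O(r/k)$. So $D^\circ\le k^{-1+o(1)}\Gamma$.

The negation preserves the law and reverses the signs of $\bar a_c$ and $\bar V_c$. Hence, for $b\ne c$,

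$$2\,\mathbb E[\bar a_cV_b(z_b)]=\mathbb E\big[\bar a_c\big(V_b(z_b)-V_b(z_b^\circ)\big)\big],\qquad2\,\mathbb E[a_b\bar V_c]=\mathbb E[(a_b-a_b^\circ)\bar V_c].$$

Both have absolute value at most $k^{-1+o(1)}\Gamma$, for every ordered pair of distinct classes. Writing $V_b$ for $V_b(z_b)$, expand

$$a_cV_b=\bar a_cV_b+a_c\bar V_b-\bar a_c\bar V_b+(a_c-\bar a_c)(V_b-\bar V_b).$$

We have just bounded the means of the first two terms. The third has mean zero. By (10), the fourth has $L^1$ norm at most $k^{-1+o(1)}\Gamma^2$. This proves part 3.

Part 4 follows from the last claim of Lemma 5, Markov's inequality applied to (10) with a large fixed $q$, and a union bound over classes. ∎

### D. Finite Width and Dimension

Let $X=[x_1,\dots,x_n]$, $G=X^\top X$ and $Q=XG^{-1/2}$. Let $e_c\in\mathbb R^n$ be the indicator of class $c$, scaled to unit norm.

The entries of $G-I$ have second moments $O(1/d)$. The entries of $\sqrt{\kappa d}\,X^\top\mu_y-\rho_ye_y$ have second moments $O(\kappa)$, and $\kappa\le k^{-10}$. Markov's inequality and Gaussian norm concentration show that, with probability $1-o(1)$,

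$$|G-I|\le k^{-8},\qquad\max_y\big|\sqrt{\kappa d}\,Q^\top\mu_y-\rho_ye_y\big|\le2k^{-3},\qquad\max_y|\mu_y|\le2 .\tag{13}$$

Condition on means and data satisfying (13).

Training changes $\theta_j$ only through $h_j=Q^\top\theta_j$. The vectors $\vartheta_j=(a_j,h_j)\in\mathbb R^{k+n}$ start as independent standard Gaussians. Write $\langle\cdot\rangle$ for the average over neurons, and put $F_G(\vartheta)=a\,\phi(G^{1/2}h)^\top$.

The training logits are $\hat L=\alpha\langle F_G(\vartheta)\rangle$. Let $\mathcal R$ be minus the gradient of $\mathcal L_{\rm RW}$ with respect to the logits, evaluated at $\hat L$. The flow is $\dot\vartheta_j=\mathcal V_G(\vartheta_j,\mathcal R)$, where

$$\mathcal V_G(\vartheta,\mathcal R)=\nabla_\vartheta\operatorname{tr}\big(\mathcal R^\top F_G(\vartheta)\big)=\Big(\mathcal R\,\phi(G^{1/2}h),\ G^{1/2}\big[\phi'(G^{1/2}h)\odot\mathcal R^\top a\big]\Big).$$

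In particular, $|\mathcal V_G(\vartheta,\mathcal R)|\le C\|\mathcal R\|_{\rm op}|\vartheta|$.

We will use one sampling bound. If $W_j(t)$ are independent, centered, continuously differentiable vector processes, the fundamental theorem of calculus gives

$$\mathbb E\sup_{t\le t_{\max}}|\langle W(t)\rangle|\le m^{-1/2}\Big(\max_j\|W_j(0)\|_2+\int_0^{t_{\max}}\max_j\|\dot W_j\|_2\,dt\Big).\tag{14}$$

Let $M=\langle ah^\top\rangle$, with rows $M_c$, and put $\tilde A_c=B_c(\tau_c)$.

**Lemma 7.** *With probability $1-o(1)$, all neurons satisfy $|\vartheta_j|\le k^{1/2+o(1)}$ and $|\dot\vartheta_j|\le rk^{1/2+o(1)}$ on $[0,t_{\max}]$, and*

$$|M_c-\beta\tilde A_ce_c|\le k^{-1/3}\tilde A_c\qquad\text{for all }c\text{ and all }t\in\mathcal T .\tag{15}$$

*Proof. Step 1: the coupling.* From the solution of (8), form $\vartheta^*=(a^*,h^*)$ with $a^*=a$ and $h^*_i=H_i(z_{y_i})$. By exchangeability within classes, $L^*:=\alpha\mathbb EF_I(\vartheta^*)$ has entries $L^*_{ci}=L_{cy_i}$. Its residual is $\mathcal R^*=S[e_1,\dots,e_k]^\top$, and (8) implies $\dot\vartheta^*=\mathcal V_I(\vartheta^*,\mathcal R^*)$.

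Lemma 6 gives $\|\mathcal R^*\|_{\rm op}\le Cr$, so $|\vartheta^*(t)|\le k^{o(1)}|\vartheta^*(0)|$. Let $\vartheta_j^*$ be the copy of $\vartheta^*$ started at $\vartheta_j(0)$. With probability $1-o(1)$, for all $j$ and $t\le t_{\max}$,

$$|\vartheta^*_j|\le k^{1/2+o(1)},\qquad\max_i\big|(\mathcal R^{*\top}a_j^*)_i\big|\le2r,$$

$$|\alpha\langle F_G(\vartheta^*)\rangle-L^*|+|\langle a^*h^{*\top}\rangle-\mathbb E[a^*h^{*\top}]|\le k^{-6}.\tag{16}$$

The first bound follows from Gaussian norm concentration at time zero. The second follows from Lemma 6(4) and $m\le k^K$, since the columns of $\mathcal R^*$ have $\ell^1$ norm at most $2r/\sqrt N$. The third follows from (14) and $|F_G(\vartheta^*)-F_I(\vartheta^*)|\le Ck^{-8}|\vartheta^*|^2$.

*Step 2: logit and residual errors.* Put $\Delta_j=\vartheta_j-\vartheta_j^*$ and $\delta^2=\langle|\Delta|^2\rangle$. Work until $\delta$ first reaches $k^{-2}$. Since $\phi'$ and $\phi''$ are bounded,

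$$|F_G(\vartheta)-F_G(\vartheta^*)|\le C|\Delta|(|\vartheta^*|+|\Delta|),$$

$$|F_G(\vartheta)-F_G(\vartheta^*)-DF_G(\vartheta)\Delta|\le C(1+|a^*|)|\Delta|^2 .$$

With (16), these give

$$|\hat L-L^*|\le k\delta+k^{-6}\le1,\qquad\big|\alpha\langle DF_G(\vartheta)\Delta\rangle-(\hat L-L^*)\big|\le k\delta^2+k^{-6}.\tag{17}$$

The Hessian of CE at label $y$ has norm at most its trace, which is at most $2(1-p_y)$. Along the segment from $L^*$ to $\hat L$, the quantity $1-p_y$ changes by a factor of at most $e^2$. Hence

$$|\mathcal R-\mathcal R^*|\le Cr(k\delta+k^{-6}).\tag{18}$$

*Step 3: stability.* We have

$$\frac12\frac{d\delta^2}{dt}=\Big\langle\Delta^\top\big(\mathcal V_G(\vartheta,\mathcal R^*)-\mathcal V_I(\vartheta^*,\mathcal R^*)\big)\Big\rangle+\operatorname{tr}\Big((\mathcal R-\mathcal R^*)^\top\langle DF_G(\vartheta)\Delta\rangle\Big).$$

In the first term, use the entrywise bound on $\mathcal R^{*\top}a^*$ wherever $\phi'$ is differenced, and use $\|\mathcal R^*\|_{\rm op}\le Cr$ elsewhere. The two vector fields differ by at most $Cr(|\Delta|+k^{-8}|\vartheta^*|)$. So this term is at most $Cr(\delta^2+k^{-7}\delta)$.

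In the second term, convexity of the loss in the logits gives

$$\operatorname{tr}\big((\mathcal R-\mathcal R^*)^\top(\hat L-L^*)\big)\le0 .$$

By (17), (18) and $\alpha\ge1$, this term is therefore at most $Cr(k\delta+k^{-6})(k\delta^2+k^{-6})$.

Since $\delta\le k^{-2}$, we obtain $\frac d{dt}\delta^2\le Cr(\delta^2+k^{-10})$. Thus $\delta\le k^{-5}e^{C\Gamma}=k^{-5+o(1)}$, and the estimates hold up to $t_{\max}$.

*Step 4: conclusion.* By (18), $\|\mathcal R\|_{\rm op}\le Cr$, which gives the bounds on $\vartheta_j$ and $\dot\vartheta_j$. The bound on $\delta$ and (16) give $|M-\mathbb E[a^*h^{*\top}]|\le k^{-4}$.

By exchangeability, row $c$ of $\mathbb E[a^*h^{*\top}]$ is $\sum_b\mathbb E[a_cV_b(z_b)]\,e_b$. Lemma 6(3) then yields

$$|M_c-\beta\tilde A_ce_c|\le k^{-1/2+o(1)}\Gamma+k^{-4}.$$

Finally, (3) and Lemma 6(2) give $\tilde A_c\ge\min(t,1/N)/C$, while $\Gamma\le\min(Kt,C\log N)$. On $\mathcal T$ we therefore have $\Gamma\le k^{o(1)}\tilde A_c$ and $\tilde A_c\ge1/(Ck)$. This proves (15). ∎

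### E. Proof of Theorem 1

*Step 1: the test logits are nearly linear in the input.* Condition also on initial values $\vartheta_j(0)$ for which Lemma 7 holds. Let $x$ be a test point of class $y$ with noise $\xi$. Put

$$\zeta=\sqrt d\,Q^\top x,\qquad x^\perp=x-QQ^\top x,\qquad\mathbf g=\sqrt d\,Q^\top\xi\sim\mathcal N(0,I_n).$$

By (13) and Gaussian concentration, outside probability $O(k^{-2})$,

$$|\zeta-\rho_ye_y-\mathbf g|\le k^{-2},\qquad|\zeta|\le k,\qquad\big||x^\perp|-1\big|\le3k^{-5}.\tag{19}$$

Now $\theta_j(t)^\top x=\pi_j+h_j(t)^\top\zeta/\sqrt d$, where $\pi_j=\theta_j(0)^\top x^\perp$. Given $x$ and the conditioning so far, the $\pi_j$ are independent $\mathcal N(0,|x^\perp|^2)$, while the paths $\vartheta_j(\cdot)$ are fixed. We have $\mathbb E\phi(\pi_j)=0$ by oddness, and $\beta':=\mathbb E\phi'(\pi_j)=\beta+O(k^{-5})$. Taylor's formula gives

$$\frac{\sqrt d}\alpha f(x)=\beta'M\zeta+\sqrt d\,\langle a\phi(\pi)\rangle+\big\langle(\phi'(\pi)-\beta')\,ah^\top\big\rangle\zeta+O\Big(\frac{\max_j|\vartheta_j|^3|\zeta|^2}{\sqrt d}\Big).$$

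By (14), Lemma 7 and $m\ge d^2$, the second and third terms have expected supremum over time at most $k^{-9}$. The last term is at most $k^{-6}$. Also $|(\beta'-\beta)M\zeta|\le k^{-3+o(1)}$. Hence, outside probability $O(k^{-2})$,

$$\sup_{t\le t_{\max}}\Big|\frac{\sqrt d}\alpha f(x)-\beta M\zeta\Big|\le k^{-2}.\tag{20}$$

This probability is over $x$ and the remaining part of the initialization. Apply Markov's inequality and a union bound over $y$. For all but an $o(1)$ fraction of initializations, (19) and (20) fail with probability at most $k^{-1/2}$ over $x$, for every class $y$. Fix such an initialization.

*Step 2: Gaussian scores.* The variables $g_c=e_c^\top\mathbf g$ are independent standard Gaussians. Fix $t\in\mathcal T$. Combine (15), (19), (20) and $\tilde A_c\ge1/(Ck)$ with a Gaussian tail bound for each $(M_c-\beta\tilde A_ce_c)^\top\mathbf g$. Outside probability $O(k^{-1/2})$,

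$$\frac{\sqrt d}{\alpha\beta^2}f_c(x)=\tilde A_c\big(\rho_y\mathbb 1[c=y]+g_c+\epsilon_c\big),\qquad\max_c|\epsilon_c|\le k^{-1/4}.$$

Up to that probability, the event of correct classification lies between the two events

$$\Big\{\tilde A_y(\rho_y+g_y\mp k^{-1/4})>\max_{c\ne y}\tilde A_c(g_c\pm k^{-1/4})\Big\}.$$

*Step 3: removing the errors.* Shifting $g_y$ by $k^{-1/4}$ changes a probability by $O(k^{-1/4})$. For the other shifts, condition on $g_y$ and use Nazarov's inequality [20]. It states that, for at most $k$ independent standard Gaussians, arbitrary thresholds $w_c$ and $\epsilon>0$,

$$\mathbb P(g_c\le w_c+\epsilon\ \ \forall c)-\mathbb P(g_c\le w_c\ \ \forall c)\le\epsilon\big(\sqrt{2\log k}+2\big).$$

Therefore

$$\mathrm{Acc}_y(t)=\mathbb P(\rho_y+g_y>Z)+o(1),\qquad Z=\max_{c\ne y}(\tilde A_c/\tilde A_y)\,g_c .$$

By Lemma 6(2), replacing $\tilde A$ by $A$ changes $Z$ by at most $C\eta|Z|$. The event can then change only if $|\rho_y+g_y-Z|\le C\eta|\rho_y+g_y|$. With probability $1-o(1)$, the right side is $O(\eta\sqrt{\log k})=o(1)$. Since $g_y$ has a bounded density and is independent of $Z$, the event changes with probability $o(1)$.

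Thus $\mathrm{Acc}_y(t)=P_y(t)+o(1)$. The event on the data and initialization does not depend on $t$ or $y$, and all error bounds are uniform in both. This proves Theorem 1. ∎
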